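# CENSORING SPEEDS UP STABLY TUNED DISTRIBUTED RLS: TIGHT SETTLING TIMES ON LARGE HOMOGENEOUS NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Censoring was added to distributed recursive least-squares (D-RLS) to make iterations cheaper, at the expected price of needing more of them. We show that on large networks it can cut the number of iterations by a polynomial factor, and we determine that factor. We study the censored recursion CD-RLS-1 without forgetting, with i.i.d. bounded regressors, Gaussian noise of known variance, a common inexact initial estimate, and a constant step size in the stable range. Its settling time is the time after which the mean-square deviation stays within a fixed factor $\gamma\in(1,2)$ of the centralized Cramér–Rao bound. On every large connected graph with $J$ nodes, the least settling time over all such tunings and all deterministic threshold schedules bounded by $\bar\tau$ has order
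$$H\,(JH)^{1/(2\bar a-1)},\qquad \bar a=1+\bar\tau\phi(\bar\tau)/Q(\bar\tau).$$
Here $H$ is a Kemeny constant of the graph, and $\phi$ and $Q$ are the Gaussian density and tail. Without censoring the order is $JH^2$, while a large enough threshold gives $O(H^{1+\varepsilon})$. On expanders, discarding about 60% of the data lowers the settling time from $J^3$ to about $J^{1.6}$.

***Index Terms***— Distributed recursive least-squares, data-adaptive censoring, transient time, lower bounds

## 1. INTRODUCTION

A network of $J$ sensors collects $J$ times as much data as one sensor, and a distributed estimator should turn this into a $J$-fold gain in accuracy. The time needed to realize the gain determines how much the network must compute and transmit. This paper finds that time for the first censored D-RLS algorithm, CD-RLS-1, of Wang, Yu, Ling, Berberidis and Giannakis [1].

In [1], censoring is a compromise. The uncensored recursion is regarded as the one needing the fewest iterations, and CD-RLS-1 uses the most transmissions in a 15-node experiment. We prove that this ranking reverses when the network is large and near-centralized accuracy is required. A matching lower bound shows how far the algorithm can be improved by stable choices of its parameters.

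### 1.1. Related Works

The steady state of D-RLS is analyzed in [3], and innovation censoring for centralized RLS is developed in [4]. The closest results to ours are the $O(\ln(t)/t)$ bound stated in [1] and its counterpart for the squared mean-root deviation, proved in the journal version [2]. For identical nodes, the noise term in [2] has order $J\ln(t)/t$. The centralized benchmark has order $1/t$, so that bound shows no gain from cooperation.

Other recursions are known to attain centralized variance asymptotically [5]. Pu, Olshevsky and Paschalidis [6] determine the worst-case transient time of distributed stochastic gradient descent in terms of the spectral gap. We borrow their question. Our answer concerns a different recursion, depends on the whole Laplacian spectrum, and is tight on every large graph. Sums of inverse Laplacian eigenvalues already appear in the analysis of noisy consensus [7], where Jadbabaie and Olshevsky [8] relate the error to the Kemeny constant.

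Two classical ideas enter the analysis. First, stochastic approximation with gain $a/t$ forgets its starting point like $t^{-a}$, and its variance contains the factor $1/(2a-1)$ [9, 10]. Our limiting variance on a fixed network is of this familiar type. Second, we use the quadratic Lyapunov function of least-squares theory [11]. The new difficulty is to control a nonlinear recursion with random matrix gains uniformly in the graph.

### 1.2. Our Contributions and Paper Organization

We give matching upper and lower bounds on the settling time, and derive them from a learning curve whose constants do not depend on the graph. Both results assume statistically identical nodes, known noise variance, a common initial estimate, a constant stable step size and bounded deterministic thresholds. The lower bound concerns CD-RLS-1, which includes D-RLS. We make no claim about CD-RLS-2 or other recursions.

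Section 2 states the problem and the design that attains the bound. Section 3 presents the theorems (Section 3.1) and proves them (Sections 3.2–3.4). Section 4 evaluates the exponents on standard networks.

**Notation.** $|\cdot|$ is the Euclidean or Frobenius norm, and $\|X\|_r=(E|X|^r)^{1/r}$. A vector without a node index stacks the $J$ local vectors, and $\mathbf\Phi=\mathrm{diag}(\mathbf\Phi_j)$. The Kronecker product is $\otimes$. The standard Gaussian density and upper tail are $\phi$ and $Q$.

## 2. ALGORITHM DEVELOPMENT

This section defines the settling time, recalls CD-RLS-1, and selects its parameters.

### 2.1. Problem Statement

Let a connected undirected graph have $J\ge2$ nodes, neighborhoods $\mathcal N_j$, and Laplacian $\mathbf L$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_J$. Put
$$K=\sum_{l=2}^J\frac1{\lambda_l},\qquad H=\lambda_JK\ge J-1 .$$
The number $H$ is the Kemeny constant of the random walk $\mathbf I-\mathbf L/\lambda_J$. At time $t=1,2,\dots$, node $j$ observes $\mathbf h_j(t)\in\mathbb R^p$ and $x_j(t)=\mathbf h_j^T(t)\mathbf s_0+\epsilon_j(t)$.

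**Assumption 1.** *The regressors are bounded and i.i.d. over $j$ and $t$, with $\mathbf R=E[\mathbf h\mathbf h^T]\succ\mathbf 0$. The noises are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of the regressors. Every node starts from $\mathbf s_j(0)=\mathbf s_0+\mathbf u_0$, where $\mathbf u_0\ne\mathbf 0$. The law of $\mathbf h$, $\sigma$ and $\mathbf u_0$ do not vary with the graph.*

Let $W=\sigma^2\mathrm{tr}(\mathbf R^{-1})$. The Cramér–Rao bound for all $Jt$ data is $W/(Jt)$. Summing over nodes gives the benchmark $W/t$ for the global mean-square deviation $\mathrm{MSD}(t)=\sum_jE|\mathbf s_j(t)-\mathbf s_0|^2$. The *settling time* is
$$T_\gamma=\inf\{T\in\mathbb N:\ \mathrm{MSD}(t)\le\gamma W/t\ \text{ for all }t\ge T\}. \tag{1}$$

### 2.2. CD-RLS-1 Revisited

Write $e_j(t)=x_j(t)-\mathbf h_j^T(t)\mathbf s_j(t-1)$ and $c_j(t)=1\{|e_j(t)|>\tau_t\sigma\}$. With forgetting factor one and zero initial multipliers, the multiplier update of [1] telescopes. CD-RLS-1 becomes
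$$\mathbf\Phi_j(t)=\mathbf\Phi_j(t-1)+c_j(t)\mathbf h_j(t)\mathbf h_j^T(t),\qquad \mathbf\Phi_j(0)=m\mathbf I, \tag{2}$$
$$\mathbf s_j(t)=\mathbf s_j(t-1)+\mathbf\Phi_j^{-1}(t)\Big[c_j(t)\mathbf h_j(t)e_j(t)-\frac\rho2\sum_{j'\in\mathcal N_j}\big(\mathbf s_j(t-1)-\mathbf s_{j'}(t-1)\big)\Big]. \tag{3}$$
Here $m=1/\delta$ in the notation of [1]. The choice $\tau_t\equiv0$ gives D-RLS.

Fix $\bar\tau\ge0$ and $\vartheta\in[2,4)$. A deterministic design $(\rho,m,\{\tau_t\})$, which may depend on the graph and the model, is *admissible* if
$$0<\rho\lambda_J\le\vartheta m,\qquad 0\le\tau_t\le\bar\tau . \tag{4}$$
The convergence theorem of [2] requires $\rho\lambda_J<2m$ in this normalization. When $\rho\lambda_J>4m$, the initial consensus matrix $\mathbf I-\rho\mathbf L/(2m)$ has spectral radius above one. Thus (4) covers the stable range up to an arbitrarily small fixed margin.

### 2.3. Censoring as an Accelerator

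For a standard Gaussian $\epsilon$, define
$$q(\tau)=2Q(\tau),\qquad \alpha(\tau)=E[\epsilon^21\{|\epsilon|>\tau\}],\qquad a(\tau)=\frac{\alpha(\tau)}{q(\tau)}=1+\frac{\tau\phi(\tau)}{Q(\tau)} .$$
We have $q\le\alpha\le1$, and $a$ increases from $1$ to $\infty$. Let $q_t,\alpha_t$ be the values at $\tau_t$, and $\bar q,\bar a$ those at $\bar\tau$.

The intuition is as follows. Averaging out the local noise requires $\rho\gtrsim K$. Stability then forces $m\gtrsim H$, so the initial estimate carries a large weight. Near $\mathbf s_0$, censoring slows the growth of $\mathbf\Phi_j$ by the factor $q$, but weakens the mean correction only by the factor $\alpha$. The initial error therefore decays like $(m/t)^a$ instead of $m/t$. Balancing $J(H/t)^{2\bar a}$ against $1/t$ gives
$$T^*=H\,(JH)^{1/(2\bar a-1)} . \tag{5}$$
Once the initial error has gone, censoring can stop, which removes its cost in asymptotic accuracy.

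> **Algorithm 1** CD-RLS-1 with early censoring
>
> Choose a constant $\rho_0\ge1$, and set $\rho=\rho_0K$, $m=\rho_0H$, $t_1=\lceil T^*\rceil$
>
> **for** $t\le t_1$, run (2)–(3) with $\tau_t=\bar\tau$
>
> **for** $t>t_1$, run (2)–(3) with $\tau_t=0$

## 3. THEORETICAL ANALYSIS

This section shows that Algorithm 1 settles in time of order $T^*$ and that no admissible design does better.

### 3.1. Main Results

**Theorem 1.** *Let Assumption 1 hold, and fix $\bar\tau\ge0$, $\vartheta\in[2,4)$ and $\gamma\in(1,2)$. There are positive constants $M_1,M_2,\rho_0,J_0$ such that the following hold on every connected graph with $J\ge J_0$.*

*(i) Every admissible design has $T_\gamma\ge M_1T^*$.*

*(ii) Algorithm 1 is admissible and has $T_\gamma\le M_2T^*$.*

*(iii) If $\kappa:=\bar a/((2\bar a-1)\bar q)<\gamma$, then (ii) also holds with the constant threshold $\tau_t\equiv\bar\tau$.*

For $\bar\tau=0$, the theorem says that the best admissible D-RLS has settling time of order $JH^2$. Any $\bar\tau>0$ improves this by a factor of order $(JH)^{(2\bar a-2)/(2\bar a-1)}$. Since $J\le2H$, a large fixed $\bar\tau$ gives $O(H^{1+\varepsilon})$ for any prescribed $\varepsilon>0$.

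To state the learning curve, put
$$n_t=m+t,\qquad N_t=m+\sum_{i=1}^tq_i\in[\bar qn_t,n_t],\qquad P(t,k)=\prod_{i=k+1}^t\Big(1-\frac{\alpha_i}{N_i}\Big).$$
When $N_k\ge2$, there is a constant $c>0$ depending only on $\bar\tau$ such that
$$c\,(N_k/N_t)^{\bar a}\le P(t,k)\le N_k/N_t . \tag{6}$$
The upper bound uses $\alpha_i\ge q_i$. The lower bound uses $\alpha_i\le\bar aq_i$ and $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$. If $\tau_i=\bar\tau$ for $k<i\le t$, Bernoulli's inequality improves the upper bound to $(N_k/N_t)^{\bar a}$.

**Theorem 2.** *Let Assumption 1 hold, and fix $\bar\tau,\vartheta$ and $\Lambda,\eta>0$. For all connected graphs and admissible designs with $J\le\Lambda m$ and $m$ large enough, and all $t\ge m^{1+\eta}$,*
$$cJ\Big(\frac mt\Big)^{2\bar a}\le\mathrm{MSD}(t)\le CJP(t,0)^2+(1+o(1))\frac{\sigma^2}{N_t}\sum_{l=1}^J\mathrm{tr}\big[(\mathbf R+\rho\lambda_l\mathbf I)^{-1}\big]. \tag{7}$$
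*If moreover $\tau_t\equiv\bar\tau$, then*
$$\mathrm{MSD}(t)=\Theta\Big(J\Big(\frac mt\Big)^{2\bar a}\Big)+(1+o(1))\frac{\bar a\sigma^2}{t}\sum_{l=1}^J\mathrm{tr}\big[((2\bar a-1)\bar q\mathbf R+\rho\lambda_l\mathbf I)^{-1}\big]. \tag{8}$$
*The constants, and the $o(1)$ as $m\to\infty$, are uniform in the graph, the design and $t$.*

In the proofs we rescale so that $\sigma=1$. Sections 3.2 and 3.3 assume (4) and $J\le\Lambda m$, so that $m\ge1/\Lambda$. The positive constants $c,C$ may change between lines. They depend only on the model, $\bar\tau,\vartheta,\Lambda,\eta$ and the moment order. We use the following consequence of Burkholder's inequality [12]: martingale differences $X_i$ in any Hilbert space satisfy $\|\sum X_i\|_r\le C_r(\sum\|X_i\|_r^2)^{1/2}$ for $r\ge2$.

### 3.2. The Nonlinear Transient

We first show that the errors $\mathbf u_j(t)=\mathbf s_j(t)-\mathbf s_0$ follow one deterministic trajectory. For real $v$, let
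$$\chi_t(v)=\Pr(|\epsilon-v|>\tau_t),$$
$$\psi_t(v)=E[(v-\epsilon)1\{|\epsilon-v|>\tau_t\}]=v\chi_t(v)+\phi(\tau_t-v)-\phi(\tau_t+v).$$
Then $\chi_t(v)\ge\chi_t(0)=q_t$, $v\psi_t(v)\ge v^2\chi_t(v)$, $\psi_t(0)=0$ and $\psi_t'(0)=\alpha_t$. The derivatives $\chi_t',\psi_t',\psi_t''$ are uniformly bounded.

Given the past with $\mathbf u_j(t-1)=\mathbf v$, the conditional means of $c_j\mathbf h_j\mathbf h_j^T$ and $c_j\mathbf h_je_j$ are
$$\mathbf M_t(\mathbf v)=E[\chi_t(\mathbf h^T\mathbf v)\mathbf h\mathbf h^T],\qquad \mathbf F_t(\mathbf v)=-E[\psi_t(\mathbf h^T\mathbf v)\mathbf h].$$
The map $\mathbf M_t$ is Lipschitz, with $\mathbf M_t(\mathbf v)\succeq\mathbf M_t(\mathbf 0)=q_t\mathbf R$. Also $|\mathbf F_t(\mathbf v)|\le C|\mathbf v|$ and $\mathbf F_t(\mathbf v)=-\alpha_t\mathbf R\mathbf v+O(|\mathbf v|^2)$. For all $\mathbf v,\mathbf y\in\mathbb R^p$,
$$\mathbf y^T\mathbf M_t(\mathbf v+\mathbf y)\mathbf y+2\mathbf y^T[\mathbf F_t(\mathbf v+\mathbf y)-\mathbf F_t(\mathbf v)]\le C|\mathbf v||\mathbf y|^2 . \tag{9}$$
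Indeed, the left side is nonpositive at $\mathbf v=\mathbf 0$, and its gradient in $\mathbf v$ is $O(|\mathbf y|^2)$.

Define $\mathbf z(0)=\mathbf u_0$, $\mathbf A(0)=m\mathbf I$ and
$$\mathbf A(t)=\mathbf A(t-1)+\mathbf M_t(\mathbf z(t-1)),\qquad \Delta\mathbf z(t):=\mathbf z(t)-\mathbf z(t-1)=\mathbf A^{-1}(t)\mathbf F_t(\mathbf z(t-1)).$$
Put $g_t=\sqrt{m/n_t}$. We will use $\sum_{t\ge1}g_t/n_t\le2$, $1/n_t\le\Lambda g_t$ and $n_t\le(1+\Lambda)n_{t-1}$.

**Lemma 1.** *We have $|\mathbf z(t)|\le Cg_t$, $|\Delta\mathbf z(t)|\le Cg_t/n_t$ and $|\mathbf A(t)-N_t\mathbf R|\le Cn_tg_t$. If $m$ is large enough, then $cP(t,0)\le|\mathbf z(t)|\le CP(t,0)$.*

*Proof.* Since $\mathbf M_t\succeq\bar q\mathbf R$, we have $\mathbf A(t)\succeq cn_t\mathbf I$. Let $U_t=\mathbf z^T(t)\mathbf A(t)\mathbf z(t)$. Expanding and using (9) with $\mathbf v=\mathbf 0$ gives
$$U_t\le U_{t-1}+C|\mathbf z(t-1)|^2/n_t\le(1+C/n_t^2)U_{t-1}.$$
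Hence $U_t\le Cm$, which proves the first two bounds. The third follows from $|\mathbf A(t)-N_t\mathbf R|\le Cm+C\sum_{i<t}|\mathbf z(i)|$.

Consequently $\mathbf A^{-1}(t)=(N_t\mathbf R)^{-1}+O(g_t/n_t)$, and
$$\mathbf z(t)=(1-\alpha_t/N_t)\mathbf z(t-1)+O(g_t/n_t)|\mathbf z(t-1)| .$$
For large $m$, the ratio $|\mathbf z(t)|/P(t,0)$ therefore changes by a factor $\exp(O(g_t/n_t))$ at step $t$. These exponents are summable. ∎

Let $\mathbf y_j(t)=\mathbf u_j(t)-\mathbf z(t)$, $\mathbf D_j(t)=\mathbf\Phi_j(t)-\mathbf A(t)$, $\mathbf D=\mathrm{diag}(\mathbf D_j)$ and $\ell_t=\ln(e+t)$.

**Lemma 2.** *For every $r\ge2$, we have $\|\mathbf u(t)\|_r\le Cn_t$ and*
$$\|\mathbf y(t)\|_r+\|\mathbf D(t)\|_r/n_t\le C\sqrt{J\ell_t/n_t}.$$

*Proof. Step 1: crude bounds.* Put $\mathbf G=(\rho/2)\mathbf L\otimes\mathbf I$, so that $\mathbf 0\preceq\mathbf G\preceq(\vartheta/2)m\mathbf I$. Equations (2)–(3) give
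$$\mathbf\Phi(t)\mathbf u(t)=(\mathbf\Phi(t-1)-\mathbf G)\mathbf u(t-1)+\big(c_j(t)\mathbf h_j(t)\epsilon_j(t)\big)_j . \tag{10}$$
We have $\mathbf G\preceq2\mathbf\Phi(t-1)\preceq2\mathbf\Phi(t)$ and $c_j\mathbf h_j^T\mathbf\Phi_j^{-1}(t)\mathbf h_j\le1$. Therefore
$$|\mathbf\Phi^{1/2}(t)\mathbf u(t)|\le|\mathbf\Phi^{1/2}(t-1)\mathbf u(t-1)|+|\boldsymbol\epsilon(t)| .$$
Summing gives $\|\mathbf u(t)\|_r\le\sqrt J|\mathbf u_0|+Ct\sqrt{J/m}\le Cn_t$. It follows that $\|\mathbf y(t)\|_r\le Cn_t$ as well.

*Step 2: the matrices.* The process $\mathbf\Phi_j(t)-m\mathbf I-\sum_{i\le t}\mathbf M_i(\mathbf u_j(i-1))$ is a martingale with bounded increments. Burkholder's inequality and the Lipschitz property yield
$$\|\mathbf D(t)\|_r\le C\sqrt{Jt}+C\sum_{i<t}\|\mathbf y(i)\|_r . \tag{11}$$
Moreover, $\mathbf\Phi(t)\succeq cn_t\mathbf I$ outside an event of probability at most $Ce^{-cn_t}$. For $t\le m$ this always holds. For $t>m$ it follows from Azuma's inequality, applied entrywise, and a union bound over $J\le\Lambda m$ nodes. On the exceptional event we use $\mathbf\Phi^{-1}(t)\preceq\Lambda\mathbf I$. By Step 1, (11) and Hölder's inequality, that event contributes at most $C/n_t^2$ to each norm below.

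*Step 3: an energy inequality.* Abbreviate $\mathbf y=\mathbf y(t-1)$ and $\mathbf z=\mathbf z(t-1)$. Since $\mathbf G\mathbf u=\mathbf G\mathbf y$,
$$\mathbf y(t)=\mathbf y+\mathbf\Phi^{-1}(t)(\mathbf d(t)-\mathbf G\mathbf y),\qquad \mathbf d_j(t)=c_j\mathbf h_je_j-\mathbf F_t(\mathbf z)-\mathbf D_j(t)\Delta\mathbf z(t).$$
Young's inequality, with coefficient $4/\vartheta>1$ on the second term, gives
$$(\mathbf d-\mathbf G\mathbf y)^T\mathbf\Phi^{-1}(t)(\mathbf d-\mathbf G\mathbf y)\le C\mathbf d^T\mathbf\Phi^{-1}(t)\mathbf d+2\mathbf y^T\mathbf G\mathbf y .$$
In the expansion of $V_t=\mathbf y^T(t)\mathbf\Phi(t)\mathbf y(t)$, the terms containing $\mathbf G$ now cancel. What remains is
$$V_t-V_{t-1}\le X_t+2|\mathbf y||\mathbf D(t)||\Delta\mathbf z(t)|+C\mathbf d^T\mathbf\Phi^{-1}(t)\mathbf d, \tag{12}$$
where
$$X_t=\sum_j\big[c_j(\mathbf h_j^T\mathbf y_j)^2+2\mathbf y_j^T(c_j\mathbf h_je_j-\mathbf F_t(\mathbf z))\big].$$
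By (9) and Lemma 1, $E[X_t\mid\text{past}]\le Cg_t|\mathbf y|^2$. Also $|X_t|\le C|\mathbf y|(|\mathbf y|+|\boldsymbol\epsilon(t)|+\sqrt J)$.

*Step 4: closing the estimate.* Let $Z_t=1+\max_{i\le t}n_i\|\mathbf y(i)\|_{2r}^2/J$. By (11) and Lemma 1,
$$\|\mathbf D(i)\|_{2r}^2\le CJn_iZ_{i-1},\qquad \|\mathbf d(i)\|_{2r}^2\le CJ(1+Z_{i-1}/n_i).$$
Sum (12) from $V_0=0$, take $L^r$ norms, and apply Burkholder's inequality to the centered $X_i$. Together with Step 2, this gives
$$Z_t\le C\ell_t+C\sum_{i\le t}\frac{g_i}{n_i}Z_{i-1}+C\Big[\sum_{i\le t}\Big(\frac{Z_{i-1}^2}{n_i^2}+\frac{Z_{i-1}}{n_i}\Big)\Big]^{1/2}.$$
Squaring and applying Cauchy–Schwarz, we obtain
$$Z_t^2\le C\ell_t^2+C\ell_tZ_t+C\sum_{i\le t}(g_i/n_i)Z_{i-1}^2 .$$
Absorb the middle term and apply the discrete Gronwall inequality. The result is $Z_t\le C\ell_t$, which proves the bounds on $\mathbf y$ and $\mathbf D$. ∎

### 3.3. The Linear Regime

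Lemma 2 shows no gain from cooperation. It does make every local error small once $t\ge m^{1+\eta}$, which allows us to linearize.

Set $\theta=\eta/(8+8\eta)$. Throughout this subsection $t>k\ge\max\{k_0,m^{1+\eta}\}$, where $k_0$ is a large constant. Thus $m/i\le i^{-8\theta}$ for all $i\ge k$. Define the commuting symmetric matrices
$$\mathbf B_i=(\alpha_i-q_i)\mathbf I+\frac\rho2\mathbf L\otimes\mathbf R^{-1},\qquad \mathbf\Gamma(t,k)=\prod_{i=k+1}^t\Big(\mathbf I-\frac{\mathbf B_i}{N_{i-1}}\Big),$$
and the scalars
$$S(t,k)=\frac1{N_t^2}\sum_{i=k+1}^t\alpha_i\,\mathrm{tr}\big[\mathbf\Gamma(t,i)^2(\mathbf I\otimes\mathbf R^{-1})\big],\qquad \nu=\sum_{l=1}^J\frac1{1+\rho\lambda_l}\ge1 .$$
The quantity $S$ will be the variance of the linearized recursion. With $\beta$ running over the eigenvalues of $\mathbf R$, put
$$f(x)=\sum_\beta\frac1\beta\max\Big\{\Big(1+\frac x{2\bar q\beta}\Big)^{-2},\ \frac{\bar q}{2+x/\beta}\Big\}.$$
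This function is continuous and decreasing, with $f(0)=W$ and $f(x)\ge c/(1+x)$. It depends only on $\mathbf R$ and $\bar\tau$.

**Lemma 3.** *We have*
$$\frac{(1-N_k/N_t)^2}{n_t}\sum_lf(\rho\lambda_l)\le S(t,k)\le\frac{1+Ck^{-\theta}}{N_t}\sum_l\mathrm{tr}[(\mathbf R+\rho\lambda_l\mathbf I)^{-1}]\le\frac{C\nu}{N_t}.$$
*If $\tau_i\equiv\bar\tau$, then*
$$S(t,k)=\big(1+O(k^{-\theta}+k/t)\big)\frac{\bar a}t\sum_l\mathrm{tr}[((2\bar a-1)\bar q\mathbf R+\rho\lambda_l\mathbf I)^{-1}].$$

*Proof.* Fix eigenvalues $\lambda_l$ and $\beta$. Put $\mu=\rho\lambda_l/(2\beta)$ and $b_i=\alpha_i-q_i+\mu$. By (4), for $i>k$,
$$0\le b_i/N_{i-1}\le Cm/k\le Ck^{-\theta}\le1/2 . \tag{13}$$
Let $\Gamma_i\in[0,1]$ be the corresponding eigenvalue of $\mathbf\Gamma(t,i)$. This mode contributes $\Sigma/(\beta N_t^2)$ to $S$, where $\Sigma=\sum_{i=k+1}^t\alpha_i\Gamma_i^2$. Telescoping $\Gamma_iN_i$ and $\Gamma_i^2N_i$ gives
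$$\sum_{i=k+1}^t\Gamma_i(\alpha_i+\mu)=N_t-\Gamma_kN_k, \tag{14}$$
$$\sum_{i=k+1}^t\Gamma_i^2\Big(2\alpha_i-q_i+2\mu-\frac{b_i^2}{N_{i-1}}\Big)=N_t-\Gamma_k^2N_k . \tag{15}$$
By (13), the term $b_i^2/N_{i-1}$ is at most $Ck^{-\theta}(2\alpha_i-q_i+2\mu)$. Also
$$\alpha_i(1+2\mu)\le2\alpha_i-q_i+2\mu\le\alpha_i(2+2\mu)/\bar q .$$
Hence (15) yields
$$\frac{\bar q(N_t-N_k)}{2+2\mu}\le\Sigma\le\frac{(1+Ck^{-\theta})N_t}{1+2\mu}.$$
Since $\bar q\le\alpha_i\le1$, Cauchy–Schwarz in (14) also gives $N_t-N_k\le(1+\mu/\bar q)\sqrt{t\Sigma}$. Summing these bounds over the modes proves the first claim.

For a constant threshold, (15) determines $\Sigma$ up to a factor $1+O(k^{-\theta}+k/t)$. Substituting $N_t=\bar qt+m$ proves the second claim. ∎

**Lemma 4.** *Let $b=\sqrt J\,|\mathbf z(k)|\,P(t,k)$. Then*
$$\Big|\sqrt{\mathrm{MSD}(t)}-\sqrt{b^2+S(t,k)}\Big|\le Ck^{-\theta}\Big(b+\sqrt{\nu/N_t}\Big)+CP(t,k)\sqrt{J\ell_k/k}.$$

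*Proof. Step 1: small perturbations.* For $i\ge k$, let
$$\omega_i=\max_j\big(|\mathbf u_j(i)|+|\mathbf\Phi_j(i)/N_i-\mathbf R|\big).$$
Lemmas 1 and 2 and $J\le\Lambda m$ give $\|\omega_i\|_r\le Ci^{-3\theta}$ for every $r\ge2$. Thus $\Pr(\omega_i>i^{-2\theta})\le Ci^{-r\theta}$. Taking $r$ large, and using Hölder's inequality with $\|\mathbf u(i)\|_6\le Ci$, we get
$$\|\omega_i\mathbf u(i)\|_2\le i^{-2\theta}\|\mathbf u(i)\|_2+C/i . \tag{16}$$

*Step 2: linearization.* Write
$$\mathbf w(i):=(\mathbf I\otimes\mathbf R^{-1})\mathbf\Phi(i)\mathbf u(i)=N_i(\mathbf u(i)+\boldsymbol\zeta(i)).$$
Given the past with $\mathbf u_j(i-1)=\mathbf v$, the vector $c_j\mathbf h_j\epsilon_j$ has mean
$$\mathbf F_i(\mathbf v)+\mathbf M_i(\mathbf v)\mathbf v=-(\alpha_i-q_i)\mathbf R\mathbf v+O(|\mathbf v|^2).$$
Its covariance is $\alpha_i\mathbf R+O(|\mathbf v|)$, because $v\mapsto E[\epsilon^21\{|\epsilon-v|>\tau_i\}]$ is Lipschitz and the mean is $O(\min\{1,|\mathbf v|\})$. So (10) becomes
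$$\mathbf w(i)=\Big(\mathbf I-\frac{\mathbf B_i}{N_{i-1}}\Big)\mathbf w(i-1)+\boldsymbol\xi(i)+\mathbf B_i\boldsymbol\zeta(i-1)+\boldsymbol\zeta'(i-1), \tag{17}$$
with $|\boldsymbol\zeta(i)|+|\boldsymbol\zeta'(i)|\le C\omega_i|\mathbf u(i)|$. Here $\boldsymbol\xi(i)$ is a martingale difference. Its conditional covariance is block diagonal, with blocks $\alpha_i\mathbf R^{-1}+O(\omega_{i-1})$.

On the modes with $\mu=0$, the matrix $\mathbf\Gamma(t,i)$ acts as $(N_t/N_i)P(t,i)$. Accordingly, define
$$\hat{\mathbf u}(t)=P(t,k)\,\mathbf 1\otimes\mathbf z(k)+\frac1{N_t}\sum_{i=k+1}^t\mathbf\Gamma(t,i)\boldsymbol\xi(i).$$
Orthogonality of martingale differences gives
$$\|\hat{\mathbf u}(t)\|_2^2=b^2+(1+O(k^{-\theta}))S(t,k). \tag{18}$$
Solving (17), we find
$$\begin{aligned}\mathbf u(t)-\hat{\mathbf u}(t)={}&-\boldsymbol\zeta(t)+\frac{N_k}{N_t}\mathbf\Gamma(t,k)[\mathbf y(k)+\boldsymbol\zeta(k)]\\&+\frac1{N_t}\sum_{i=k}^{t-1}\mathbf\Gamma(t,i+1)[\mathbf B_{i+1}\boldsymbol\zeta(i)+\boldsymbol\zeta'(i)].\end{aligned} \tag{19}$$

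*Step 3: the remainder.* The norm of $\mathbf B_i$ can be of order $m$, but its large eigenvalues are strongly damped. By (13), the eigenvalue of $\mathbf\Gamma(t,i+1)$ on mode $\mu$ is at most
$$2(N_t/N_i)P(t,i)\,e^{-\mu(t-i)/n_t}.$$
Maximizing over $\mu\ge0$ shows that both $\mathbf\Gamma(t,i+1)$ and $\mathbf\Gamma(t,i+1)\mathbf B_{i+1}$ have operator norm at most
$$C\,\frac{N_t}{N_i}\,P(t,i)\,\frac t{t-i}. \tag{20}$$
Put
$$\mathcal E(i)=P(i,k)\big(\sqrt J|\mathbf z(k)|+\|\mathbf y(k)\|_2\big)+\sqrt{\nu/N_i},\qquad Y_t=1+\max_{k\le i\le t}\frac{\|\mathbf u(i)\|_2}{\mathcal E(i)} .$$
By (6), $P(t,i)\mathcal E(i)\le\mathcal E(t)$. By (16) and $\mathcal E(i)\ge c/\sqrt i$,
$$\|\boldsymbol\zeta(i)\|_2+\|\boldsymbol\zeta'(i)\|_2\le Ci^{-2\theta}Y_t\mathcal E(i)\qquad(k\le i\le t).$$
Splitting the following sum at $t/2$ gives
$$\sum_{i=k}^{t-1}\frac{i^{-2\theta}\,t}{i(t-i)}\le Ck^{-2\theta}+Ct^{-2\theta}\ln t\le Ck^{-\theta}.$$
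Inserting these estimates and (20) into (19), we obtain
$$\|\mathbf u(t)-\hat{\mathbf u}(t)\|_2\le P(t,k)\|\mathbf y(k)\|_2+Ck^{-\theta}Y_t\mathcal E(t). \tag{21}$$
By (18) and Lemma 3, $\|\hat{\mathbf u}(t)\|_2\le C\mathcal E(t)$. Applying (21) at every time up to $t$ therefore gives $Y_t\le C+Ck^{-\theta}Y_t$. Since $Y_t$ is finite and $k_0$ is large, $Y_t\le C$. The claim now follows from (18), (21) and Lemma 2. ∎

### 3.4. Proofs of the Theorems

*Proof of Theorem 2.* Apply Section 3.3 with $\eta'=\min\{\eta/2,1/(4\bar a)\}$ in place of $\eta$, and take $k=\lceil m^{1+\eta'}\rceil$. Then $k/t\to0$. Lemma 1 and (6) give
$$|\mathbf z(k)|=\Theta(P(k,0))\ge cm^{-1/4}.$$
Thus $b^2=\Theta(JP(t,0)^2)$, and the last term in Lemma 4 is $o(b)$. Lemma 3 gives $S(t,k)\ge c\nu/N_t$. Lemma 4 therefore reads
$$\mathrm{MSD}(t)=(1+o(1))\big(b^2+S(t,k)\big).$$
Both (7) and (8) follow from Lemma 3 and the bounds on $P$ in Section 3.1. ∎

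*Proof of Theorem 1(i).* We may assume $T_\gamma<\infty$. First hold the graph and the design fixed, and apply Lemmas 3 and 4 with $\Lambda=J/m$ and $\eta=1$. For fixed $k$, (6) gives $P(t,k)=O(1/t)$. Letting $t\to\infty$ and then $k\to\infty$ removes every error term, so
$$\gamma W\ge\liminf_{t\to\infty}t\,\mathrm{MSD}(t)\ge W+\sum_{l\ge2}f(\rho\lambda_l). \tag{22}$$
No constant depending on $\Lambda$ remains in (22).

Since $\gamma<2$, each summand is at most $(\gamma-1)W<f(0)$. Hence $\rho\lambda_l\ge c$, and so $f(\rho\lambda_l)\ge c/(\rho\lambda_l)$, for every $l\ge2$. Summing in (22) gives $\rho\ge cK$. Admissibility then implies
$$m\ge cH\ge c(J-1),$$
with $c$ independent of the graph and the design.

Theorem 2 now applies with a fixed $\Lambda$ and $\eta=1/(2\bar a-1)$. For a small constant $c_*>0$, let
$$t_*=\big\lfloor c_*(Jm^{2\bar a})^{1/(2\bar a-1)}\big\rfloor .$$
For large $J$ we have $t_*\ge m^{1+\eta}$, and (7) gives $t_*\mathrm{MSD}(t_*)\ge c/c_*^{2\bar a-1}$, where $c$ does not depend on $c_*$. This exceeds $\gamma W$ when $c_*$ is small. Therefore $T_\gamma\ge t_*+1\ge M_1T^*$. ∎

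*Proof of Theorem 1(ii) and (iii).* Algorithm 1 has $\rho\lambda_J=m$ and $J\le2m$. Take $\eta=1/(2\bar a-1)$ and $M_2\ge\max\{4,\rho_0^{1+\eta}\}$. For large $J$, Theorem 2 then applies at all $t\ge M_2T^*$. Note that $Jm^{2\bar a}=\rho_0^{2\bar a}(T^*)^{2\bar a-1}$.

For (ii), choose $\rho_0$ so that $W+p/\rho_0<\gamma W$. The sum of traces in (7) is at most $W+pK/\rho=W+p/\rho_0$. Also
$$N_t\ge t-t_1,\qquad P(t,0)\le\frac{N_{t_1}}{N_t}\Big(\frac m{N_{t_1}}\Big)^{\bar a}.$$
Substituting these into (7) yields
$$t\,\mathrm{MSD}(t)\le C\frac{t_1}t+(1+o(1))\frac t{t-t_1}\Big(W+\frac p{\rho_0}\Big).$$
The right side is at most $\gamma W$ once $M_2$ and $J_0$ are large.

For (iii), also require $\kappa W+\bar ap/\rho_0<\gamma W$. By (8),
$$t\,\mathrm{MSD}(t)\le C(T^*/t)^{2\bar a-1}+(1+o(1))(\kappa W+\bar ap/\rho_0),$$
and the same conclusion follows. ∎

## 4. NUMERICAL EXAMPLES

This section evaluates the orders in Theorem 1; no simulation is involved. As in [1], a nominal censoring ratio $\pi^*$ corresponds to $\bar\tau=Q^{-1}((1-\pi^*)/2)$. The ratios $0.6$ and $0.9$ give $\bar a\approx2.178$ and $\bar a\approx4.393$.

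**Table 1.** Order of the least settling time over admissible designs, for fixed $\gamma\in(1,2)$. Exponents are rounded.

| Network | $H$ | D-RLS | $\pi^*=0.6$ | $\pi^*=0.9$ |
|---|---|---|---|---|
| Complete graph or regular expander | $J$ | $J^3$ | $J^{1.60}$ | $J^{1.26}$ |
| Square two-dimensional torus | $J\ln J$ | $J^3\ln^2J$ | $J^{1.60}\ln^{1.30}J$ | $J^{1.26}\ln^{1.13}J$ |
| Ring | $J^2$ | $J^5$ | $J^{2.89}$ | $J^{2.39}$ |

The ratio $\pi^*=0.6$ is the one used in [1], and it has $\kappa\approx1.622$. By Theorem 1(iii), for $\gamma\in[1.63,2)$ the corresponding column is attained by the original constant-threshold algorithm, with only $\rho$ and $\delta$ retuned.

D-RLS and CD-RLS-1 transmit the same number of estimates per iteration, and each uses $\Theta(Jp^2)$ multiplications per iteration. Under Assumption 1 and (4), the polynomial gains in Table 1 therefore also apply to the total transmissions and multiplications needed to settle.
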